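# Interleaved Interpolation: A Short Proof of the Error Bound for Versatile Value Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Versatile safe reinforcement learning (RL) asks one agent to serve an interval of cost thresholds after training on only $N$ of them. The main theorem of Yao et al. bounds the Q function error at an unseen threshold by a multiple of $B(p)/N^{\beta(p)}$, where $p$ is the degree of the polynomial threshold features. We prove this bound in two short steps: (1) split the thresholds into interleaved progressions and apply Lagrange's formula on each, and (2) use the fact that least squares is an orthogonal projection. The proof needs no matrix inverse, eigenvalue, orthogonal polynomial or limit, and it treats every $N\ge p+1$ at once. For the regression error it gives the optimal exponent $\beta(p)=1/2$ and a closed-form $B(p)$ within a factor $\sqrt2$ of the best possible.

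## 1 Introduction

A safe RL agent maximizes reward while keeping its expected cost below a threshold. Yao et al. [1] introduced Constraint-Conditioned Policy Optimization (CCPO) so that the threshold can change at deployment. Their critic is trained at $N$ evenly spaced thresholds and queried at an arbitrary threshold $\epsilon$. Their Theorem 1 states that there are functions $B$ and $\beta$ of the degree $p$ for which, with confidence $1-\alpha$,

$$
\big|\hat Q_{\mathbf f}(s,a|\epsilon)-Q^*_{\mathbf f}(s,a|\epsilon)\big|\le \frac{z_{\alpha/2}\,B(p)}{N^{\beta(p)}}\sqrt{\sigma^2K_{\mathbf f}^2M}. \tag{1}
$$

This paper gives an elementary proof of (1). There are two obstacles.

**(1) Unseen thresholds.** Least squares controls a polynomial at the training thresholds, while the query may lie between or beyond them.

**(2) Uniformity in $N$.** A single constant must serve every sample size, from exact interpolation at $N=p+1$ to arbitrarily fine grids.

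Lagrange's formula removes the first obstacle using any $p+1$ evenly spaced thresholds. The grid contains about $N/(p+1)$ disjoint sets of this kind, and adding their bounds removes the second. Our contributions are as follows.

**1. We give a short, self-contained proof.** It appears in full in Appendix A and uses no result from [1].

**2. We identify the constants.** The proof yields $\beta(p)=1/2$ and $B(p)^2=(2p+1)\big[\binom{2p+2}{p+1}-1\big]$. The exponent is optimal, and $B(p)$ is optimal up to a factor $\sqrt2$.

**3. We cover both readings of the target $Q^*$.** The constants above apply when the Gaussian remainder in the model is observation noise. If the target carries a remainder of its own, we prove (1) with $\beta(p)=0$ and show that no positive exponent is possible.

## 2 Related Work

**Versatile value estimation** was introduced in [1], building on successor features [2]. The model and the statement (1) belong to [1], and so does the reduction to a Gaussian confidence interval. A draft of the theorem, kept as a comment in the arXiv source, has the factor $\sqrt{\boldsymbol x^\top(\boldsymbol X^\top\boldsymbol X)^{-1}\boldsymbol x}$ in place of $B(p)/N^{\beta(p)}$, with $\boldsymbol X$ the Vandermonde matrix of the thresholds. This is the standard error factor for the mean in ordinary least squares, and we take our estimator and noise conventions from it. The appendix of [1] is absent from the version we worked from, so we make no comparison with the values of $B$ and $\beta$ given there.

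**Polynomial regression on even grids** is classical; see Guest [3]. The rate $N^{-1/2}$ is not new. The shortest earlier argument we know shows that the normalized Gram matrix converges to a positive definite limit, as Tsybakov [4, §1.6] does for local polynomial estimators. Demanet and Townsend [5, Theorem 3.1] obtain explicit singular value bounds when $N>4p^2$.

**Interpolation on a subgrid.** Bounding a polynomial by interpolating at $p+1$ selected points is Favard's method; see Yomdin [6, §2.2], who notes that the resulting bound does not improve as the grid is refined. Our step is to use many disjoint subgrids and add the squared bounds. We know of no earlier proof of (1) along these lines, although so elementary a device may be folklore. The exponential growth of the equispaced Lagrange basis is also well known [7].

## 3 Problem Formulation

### 3.1 Q Functions Conditioned on a Threshold

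In a constrained Markov decision process, let $Q^*_{\mathbf f}(s,a|\epsilon)$, $\mathbf f\in\{r,c\}$, denote the reward and cost Q functions of the optimal policy under the threshold $\epsilon\in[\epsilon_L,\epsilon_H]$. The two cases have the same proof, so we drop the subscript $\mathbf f$. We write $\|\cdot\|$ for the Euclidean norm, $z_{\alpha/2}$ for the upper $\alpha/2$ quantile of $\mathcal N(0,1)$, and $\mathcal P_p$ for the real polynomials of degree at most $p$.

### 3.2 Least Squares on Evenly Spaced Thresholds

Thresholds $\tilde\epsilon_1<\dots<\tilde\epsilon_N$ in $[\epsilon_L,\epsilon_H]$ *divide the interval evenly* if they have a common step $h$ and each endpoint lies within $h$ of a threshold. This covers grids that contain both endpoints, the cut points of $N+1$ equal cells, and the midpoints of $N$ equal cells. The grid $\{20,40,60\}\subset[10,70]$ used in [1] is of the last kind.

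An affine change of variable preserves degrees and least-squares fits, so we may take

$$
\tilde\epsilon_i=i,\qquad [\epsilon_L,\epsilon_H]\subseteq[0,N+1].
$$

We assume $N\ge p+1$, since fewer values do not determine a polynomial in $\mathcal P_p$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto $\{(q(1),\dots,q(N)):q\in\mathcal P_p\}$. The *least-squares fit* to $y\in\mathbb R^N$ is the unique $q_y\in\mathcal P_p$ whose vector of values is $\Pi y$. Thus $y\mapsto q_y$ is linear, reproduces every polynomial in $\mathcal P_p$, and satisfies

$$
\sum_{i=1}^N q_y(i)^2=\|\Pi y\|^2\le\|y\|^2. \tag{2}
$$

## 4 Method

We first state the model and the theorem, then the polynomial inequality behind it, and finally its sharpness. All proofs are in the Appendix.

### 4.1 The estimation error bound

The two assumptions are those of [1], with the independence of the remainders written out.

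**Assumption 1 (Linear critics).** $Q^*(s,a|\epsilon)=\boldsymbol\psi(s,a)^\top\boldsymbol z^*(\epsilon)$, where both vectors lie in $\mathbb R^M$ and $\|\boldsymbol\psi(s,a)\|_\infty\le K$.

**Assumption 2 (Polynomial features).** The threshold feature has the form $\boldsymbol P(\epsilon)+\boldsymbol e(\epsilon)$, where each coordinate of $\boldsymbol P$ lies in $\mathcal P_p$. The remainders $e_j(\epsilon)\sim\mathcal N(0,\sigma_j^2)$ are independent across coordinates and thresholds, and $\sigma=\max_j\sigma_j$.

The estimator is $\hat Q(s,a|\epsilon)=\boldsymbol\psi(s,a)^\top\hat{\boldsymbol z}(\epsilon)$, where $\hat{\boldsymbol z}$ is the coordinatewise least-squares fit to the observed features $\boldsymbol P(i)+\boldsymbol e(i)$, $1\le i\le N$. The target at the query can be read in two ways.

- **Mean target:** $\boldsymbol z^*(\epsilon)=\boldsymbol P(\epsilon)$, and the remainder is noise in the observations. This reading matches the variance formula discussed in Section 2.
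- **Noisy target:** $\boldsymbol z^*(\epsilon)=\boldsymbol P(\epsilon)+\boldsymbol e(\epsilon)$.

The constants come from the Lagrange basis on $\{0,\dots,p\}$:

$$
\ell_k(u)=\prod_{\substack{0\le j\le p\\ j\ne k}}\frac{u-j}{k-j},\qquad
C_p=\max_{-1\le u\le p+1}\sum_{k=0}^p\ell_k(u)^2,\qquad
B(p)=\sqrt{(2p+1)\,C_p}. \tag{3}
$$

**Theorem 1 (Estimation error).** *Under Assumptions 1 and 2, let $N\ge p+1$ thresholds divide $[\epsilon_L,\epsilon_H]$ evenly. Fix any $(s,a)$, any $\epsilon\in[\epsilon_L,\epsilon_H]$ and any $\alpha\in(0,1)$.*

*(a) For the mean target, with probability at least $1-\alpha$,*

$$
\big|\hat Q(s,a|\epsilon)-Q^*(s,a|\epsilon)\big|\le\frac{z_{\alpha/2}\,B(p)}{\sqrt N}\sqrt{\sigma^2K^2M}.
$$

*(b) For the noisy target, the same holds with $B(p)/\sqrt N$ replaced by $\sqrt{1+B(p)^2/N}$.*

Part (a) is (1) with $\beta(p)=1/2$. Since $B(p)^2/N\le 2C_p$, part (b) gives (1) with exponent $0$ and constant $\sqrt{1+2C_p}$.

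Independence is tacit in [1], but it cannot simply be dropped. Identical remainders in all coordinates can turn $\sqrt M$ into $M$. Identical remainders at all thresholds make the error in (a) independent of $N$.

### 4.2 Interleaved interpolation

The theorem rests on one deterministic inequality.

**Lemma 1 (Interleaving).** *If $N\ge p+1$, $q\in\mathcal P_p$ and $x\in[0,N+1]$, then*

$$
q(x)^2\le\frac{B(p)^2}{N}\sum_{i=1}^Nq(i)^2.
$$

For example, with $p=2$ and $N=9$, each of the sets $\{1,4,7\}$, $\{2,5,8\}$ and $\{3,6,9\}$ determines $q(x)$. A large value of $q(x)^2$ therefore forces a large sum of squares on all three.

The proof of Theorem 1 uses only the definition (3). The next lemma is optional and evaluates the constant.

**Lemma 2 (Closed form).** $C_p=\sum_{k=0}^p\ell_k(-1)^2=\binom{2p+2}{p+1}-1$.

In particular $B(0)=1$, $B(1)=\sqrt{15}$ and $B(2)=\sqrt{95}$.

### 4.3 Theoretical analysis

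**Proposition 1 (Sharpness).** *Fix $p$. Suppose (1) holds with constant $B'$ and exponent $\beta'$ in every instance allowed by Theorem 1.*

*(a) For the mean target, $\beta'\le 1/2$. If $\beta'=1/2$, then $B'>B(p)/\sqrt2$.*

*(b) For the noisy target, $\beta'\le0$.*

**Remark 1 (Other exponents).** Theorem 1(a) implies (1), with the same $B(p)$, for every function $\beta(p)\le1/2$. This includes functions that increase with $p$, as described in [1, Remark 1]. On a bounded range $N\le N_0$, it also gives any larger exponent $\beta$, with constant $B(p)N_0^{\beta-1/2}$.

**Remark 2 (All thresholds at once).** Theorem 1(a) holds simultaneously for all $\epsilon\in[\epsilon_L,\epsilon_H]$ if $z_{\alpha/2}$ is replaced by the square root of the upper $\alpha$ quantile of $\chi^2_{p+1}$. This is Scheffé's method [8].

## 5 Comparison

Any proof along regression lines must bound the variance of the fitted value uniformly in $N$. Table 1 lists what each route needs for that step.

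**Table 1:** Routes to the variance bound.

| Route | Tools | Sample sizes | Constant |
|---|---|---|---|
| Gram matrix limit, as in [4] | Inverse Gram matrix, Riemann sums, positive definiteness of the limit, continuity of the least eigenvalue | Large $N$, with a separate rank argument for the rest | Not explicit |
| Singular value bounds [5] | Legendre polynomials, Euler–Maclaurin formula, Markov's and Weyl's inequalities | $N>4p^2$ | Explicit, $O(p)$ |
| Interleaving | Lagrange's formula, Cauchy–Schwarz | All $N\ge p+1$ | Explicit, optimal up to $\sqrt2$ |

Interleaving uses only finite sums and makes no distinction between small and large $N$. Small $N$ matters in this application, since the experiments of [1] use $N=3$.

## 6 Conclusion

The error bound for versatile value estimation follows from Lagrange's formula on each residue class of the grid, together with the fact that a projection does not increase length. One limitation is that $B(p)$ grows exponentially. This is unavoidable when $N=p+1$ is allowed, but smaller constants hold on particular grids and for large $N$ [5]. The theorem also treats $\boldsymbol\psi$ as given, so it does not account for errors in learning the feature map.

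## Appendix A: Proof of the Main Theorem

### A.1 Proof of Lemma 1

Let $m=\lfloor N/(p+1)\rfloor\ge1$, and split $\{1,\dots,N\}$ into its $m$ residue classes modulo $m$. Each class $G$ has at least $p+1$ members, and one of them lies within distance $m$ of $x$. Choose consecutive members $b,b+m,\dots,b+pm$ of $G$ that include this one. Then $u=(x-b)/m$ lies in $[-1,p+1]$, so Lagrange's formula and Cauchy–Schwarz give

$$
q(x)^2=\Big(\sum_{k=0}^p\ell_k(u)\,q(b+km)\Big)^2\le C_p\sum_{i\in G}q(i)^2.
$$

Adding over the classes yields $m\,q(x)^2\le C_p\sum_{i=1}^Nq(i)^2$. The lemma follows because $N\le(p+1)m+p\le(2p+1)m$. ∎

### A.2 Proof of Theorem 1

By linearity, $q_y(\epsilon)=w^\top y$ for a fixed vector $w\in\mathbb R^N$. Taking $y=w$ and using Lemma 1 and (2),

$$
\|w\|^2=q_w(\epsilon)\le\frac{B(p)}{\sqrt N}\,\|w\|,\qquad\text{so}\qquad\|w\|\le\frac{B(p)}{\sqrt N}. \tag{4}
$$

Write $\boldsymbol\psi=\boldsymbol\psi(s,a)$. The variables $\xi_i=\boldsymbol\psi^\top\boldsymbol e(i)$ are independent $\mathcal N(0,\tau^2)$, where $\tau^2=\sum_j\psi_j^2\sigma_j^2\le\sigma^2K^2M$. Since the fit is linear and reproduces $\boldsymbol P$,

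$$
\hat Q(s,a|\epsilon)-\boldsymbol\psi^\top\boldsymbol P(\epsilon)=q_\xi(\epsilon)=w^\top\xi\sim\mathcal N\big(0,\tau^2\|w\|^2\big). \tag{5}
$$

A centered Gaussian lies within $z_{\alpha/2}$ standard deviations of zero with probability at least $1-\alpha$. Hence (4) and (5) prove (a).

For (b), subtract $\boldsymbol\psi^\top\boldsymbol e(\epsilon)$ from (5). At an unseen threshold this term is independent of $\xi$, so the error is a centered Gaussian of variance $\tau^2(1+\|w\|^2)$, and (4) applies. At $\epsilon=i$ the error is $-((I-\Pi)\xi)_i$, whose variance is at most $\tau^2$ because $I-\Pi$ is an orthogonal projection. ∎

## Appendix B: Proofs of the Supplementary Results

Nothing in this appendix is needed for Theorem 1.

### B.1 Proof of Lemma 2

For real $v$, write $\binom vn=v(v-1)\cdots(v-n+1)/n!$. Then $\ell_k(u)=\binom uk\binom{p-u}{p-k}$. For an integer $0\le n\le p$ we have two bounds.

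- If $-1\le v\le n$, then $\big|\binom vn\big|\le1$. Indeed, $v\in[j-1,j]$ for some integer $0\le j\le n$, and the numerator is at most $j!\,(n-j)!\le n!$ in absolute value.
- If $n\le v\le p+1$, then $0\le\binom vn\le\binom{p+1}n$, since each factor is positive and increasing in $v$.

For $u\in[-1,p+1]$, one bound applies to each factor of $\ell_k(u)$, giving

$$
|\ell_k(u)|\le\binom{p+1}{k}\ \text{ if } k\le u,\qquad
|\ell_k(u)|\le\binom{p+1}{k+1}\ \text{ if } k>u.
$$

As $k$ runs from $0$ to $p$, the lower indices on the right are distinct and omit one element of $\{0,\dots,p+1\}$. Therefore

$$
\sum_{k=0}^p\ell_k(u)^2\le\sum_{j=0}^{p+1}\binom{p+1}j^2-1=\binom{2p+2}{p+1}-1.
$$

Equality holds at $u=-1$, where $\ell_k(-1)=(-1)^k\binom{p+1}{k+1}$. ∎

### B.2 Proof of Proposition 1

Take $\psi_j=K>0$ and $\sigma_j=\sigma>0$ for all $j$, so that $\tau^2=\sigma^2K^2M$.

For the mean target, (5) shows that (1) holds with probability at least $1-\alpha$ exactly when $\|w\|\le B'N^{-\beta'}$. The fit reproduces constants, so $\sum_iw_i=1$ and $\|w\|\ge N^{-1/2}$. Letting $N\to\infty$ gives $\beta'\le1/2$.

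Now let $\beta'=1/2$, and take $N=p+1$, $[\epsilon_L,\epsilon_H]=[0,N+1]$ and $\epsilon=0$. The fit interpolates, so $w_i=\ell_{i-1}(-1)$, and $\|w\|^2=C_p$ by Lemma 2. Hence $B'^2\ge(p+1)C_p>B(p)^2/2$.

For the noisy target, the error at an unseen threshold is a centered Gaussian of variance at least $\tau^2$. Thus $B'N^{-\beta'}\ge1$ for all $N\ge p+1$, which forces $\beta'\le0$. ∎

### B.3 Proof of Remark 2

By (5), the error at every threshold is the value of the single polynomial $q_\xi$. Lemma 1 and (2) bound it on the whole interval by $B(p)\|\Pi\xi\|/\sqrt N$. Since $\Pi$ has rank $p+1$, the variable $\|\Pi\xi\|^2$ is distributed as $\tau^2\chi^2_{p+1}$. ∎
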